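# A Short Proof of the Cutoff Theorem for Parameterised Interleaved Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kouvaros and Lomuscio studied systems of identical agents that may act individually, act all together, or idle. They considered universal temporal-epistemic specifications without "next", prefixed by a universal quantifier over $k$ distinct agents. They showed that such a specification holds with $n\ge k$ agents exactly when it holds with $k$ agents. Their proof combines a symmetry reduction, two different stuttering simulations, and a preservation theorem. In this paper we prove the same theorem from one observation on single transitions and one induction on formulae. The idea is to compare two instances along an arbitrary function between their sets of agents, so that permuting, removing and adding agents become one operation. The proof uses no external result.

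**Keywords:** Epistemic Logic; Parameterised Verification; Cutoffs

## 1. INTRODUCTION

Many multi-agent systems (MAS) are designed before the number of their participants is known. A model checker can examine such a system for any fixed number of agents, but correctness is a claim about all of these instances. Deciding claims of this kind is impossible in general [1]. For restricted classes one may look for a *cutoff*, a number of agents whose instance settles the question for all larger ones.

Kouvaros and Lomuscio [8] obtained a cutoff for *parameterised interleaved interpreted systems* (PIIS). In a PIIS the agents are copies of one template, every action is either private to one agent or shared by all, and a silent step is always available. The specifications have the form $\bigwedge_J\varphi(J)$. Here $\bigwedge_J$ ranges over tuples of distinct agents, and $\varphi(J)$ belongs to the universal fragment of CTL\* with knowledge and without "next". Their main theorem [8, Theorem 3.3] states that $|J|$ is a cutoff.

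The proof in [8] compares instances in three ways. It permutes agents to fix the tuple under consideration. It removes agents to pass from a large instance to the small one. It adds agents that mimic agent 1 to pass back. Each comparison has its own argument, and the last two also need a preservation theorem for stuttering simulations, whose temporal part is taken from [13].

In this paper we show that one comparison is enough. Take any two instances, each with a chosen tuple of agents. Let every agent of the second copy some agent of the first, with the chosen tuples matched. We prove that every formula true in the second instance is true in the first. We make no assumption about which instance is larger, so the converse is the same statement, and the theorem follows in full.

Section 2 recalls the systems and the logic. Section 3 contains the whole proof. Section 4 illustrates it, and Section 5 compares it with the original. Section 6 concludes and credits earlier ideas.

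## 2. PARAMETERISED INTERLEAVED INTERPRETED SYSTEMS

This section contains definitions only. They are those of [8], which builds on the interleaved semantics of [11]. We omit the agent subscripts on local states, since the position in a tuple identifies the agent. We also omit the actions from paths, since formulae do not refer to them.

### 2.1 Template Agent and Parameterised Interleaved Systems

**Definition 2.1 (Template Agent).** A *template agent* $\mathcal T=\langle L,\iota,Act,P,t,h\rangle$ over a set $AP$ of propositions consists of:

- a finite set $L$ of local states, with an initial state $\iota\in L$;
- a finite set $Act$ of actions, partitioned into synchronous actions $Act^S$, asynchronous actions $Act^A$, and a silent action $\epsilon$;
- a protocol $P:L\to\wp(Act)$ and an evolution function $t:L\times Act\to L$, with $\epsilon\in P(l)$ and $t(l,\epsilon)=l$ for every $l$;
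- a labelling $h:L\to\wp(AP)$.

We write $l\xrightarrow{a}l'$ if $a\in P(l)$ and $t(l,a)=l'$.

**Definition 2.2 (Instances).** For $n\ge1$, the instance $\mathcal T(n)$ has agents $[n]=\{1,\dots,n\}$. Its states are the tuples $g\in L^n$, and its initial state is $\iota^n=(\iota,\dots,\iota)$. There is a transition $g\to g'$ in each of three cases.

- *Silent:* $g'=g$.
- *Synchronous:* for some $a\in Act^S$, we have $g_i\xrightarrow{a}g'_i$ for all $i\in[n]$.
- *Asynchronous:* for some $a\in Act^A$ and $j\in[n]$, we have $g_j\xrightarrow{a}g'_j$, and $g'_i=g_i$ for all $i\ne j$.

The set of states reachable from $\iota^n$ is $G^n$. A *path* is an infinite sequence $\pi=\pi(1)\to\pi(2)\to\cdots$, and $\pi[i]$ is its suffix from position $i$.

### 2.2 The Specification Language IACTL\*K$_{-X}$

**Definition 2.3 (Syntax).** Let $J$ be a finite nonempty set of variables. With $p\in AP$ and $v\in J$, state formulae $\varphi$ and path formulae $\theta$ over $J$ are given by

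$$
\begin{aligned}
\varphi&::=p_v\mid\neg p_v\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid K_v\varphi\mid A\theta,\\
\theta&::=\varphi\mid\theta\wedge\theta\mid\theta\vee\theta\mid U(\theta,\theta)\mid R(\theta,\theta).
\end{aligned}
$$

A *specification* is an expression $\bigwedge_J\varphi(J)$, where $\varphi(J)$ is a state formula whose set of variables is $J$.

An *assignment* in $\mathcal T(n)$ is an injective map $\alpha:J\to[n]$.

**Definition 2.4 (Satisfaction).** Under an assignment $\alpha$, conjunction and disjunction have their usual meaning, and:

- $g\models_\alpha p_v$ iff $p\in h(g_{\alpha(v)})$, and $g\models_\alpha\neg p_v$ iff $p\notin h(g_{\alpha(v)})$;
- $g\models_\alpha K_v\varphi$ iff $g'\models_\alpha\varphi$ for all $g'\in G^n$ with $g'_{\alpha(v)}=g_{\alpha(v)}$;
- $g\models_\alpha A\theta$ iff $\pi\models_\alpha\theta$ for all paths $\pi$ from $g$;
- $\pi\models_\alpha\varphi$ iff $\pi(1)\models_\alpha\varphi$, for a state formula $\varphi$;
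- $\pi\models_\alpha U(\theta,\eta)$ iff there is an $i$ such that $\pi[i]\models_\alpha\eta$, and $\pi[j]\models_\alpha\theta$ for all $j<i$;
- $\pi\models_\alpha R(\theta,\eta)$ iff $\pi[i]\models_\alpha\eta$ for every $i$ such that $\pi[j]\not\models_\alpha\theta$ for all $j<i$.

Finally, $\mathcal T(n)\models\bigwedge_J\varphi(J)$ iff $\iota^n\models_\alpha\varphi(J)$ for every assignment $\alpha$ in $\mathcal T(n)$.

The operators $F$ and $G$ are the usual abbreviations. Knowledge ranges over reachable states, in accordance with [8, Definition 2.2]. One can also read [8, Definition 2.5] as taking $G^n=L^n$. The proof below covers both readings.

## 3. MODEL CHECKING PIIS

We now prove the cutoff theorem. Fix an assignment $\alpha$ in $\mathcal T(n)$ and an assignment $\beta$ in $\mathcal T(m)$. No relation between $n$ and $m$ is assumed. Since $\beta$ is injective, we can choose a function

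$$f:[m]\to[n]\qquad\text{with}\qquad f(\beta(v))=\alpha(v)\ \text{ for all }v\in J.$$

Its other values are arbitrary. We think of agent $i$ of $\mathcal T(m)$ as a copy of agent $f(i)$ of $\mathcal T(n)$, so an agent may have several copies or none. Each state $g$ of $\mathcal T(n)$ gives a state

$$g\circ f=(g_{f(1)},\dots,g_{f(m)})$$

of $\mathcal T(m)$. Call the agents in $\beta(J)$ *named*. For states of $\mathcal T(m)$, write $u\rightsquigarrow u'$ if zero or more transitions lead from $u$ to $u'$, none of which changes the local state of a named agent.

**Lemma 3.1.** *If $g\to g'$ in $\mathcal T(n)$, then $g\circ f\to u\rightsquigarrow g'\circ f$ for some state $u$ of $\mathcal T(m)$.*

*Proof.* If the transition is silent or synchronous, the same action gives $g\circ f\to g'\circ f$, and we take $u=g'\circ f$.

Otherwise a single agent $j$ makes an asynchronous move $g_j\xrightarrow{a}g'_j$. We get from $g\circ f$ to $g'\circ f$ by letting the agents in $f^{-1}(j)$ make this move one at a time, in any order. At most one of them is named, because $f\circ\beta=\alpha$ is injective. Let that agent move first; if there is none, begin with a silent transition. After this first transition no named agent moves. ∎

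Since $\iota^n\circ f=\iota^m$, repeated use of the lemma gives

$$g\in G^n\ \Longrightarrow\ g\circ f\in G^m. \tag{1}$$

If $G^m$ is read as $L^m$, then (1) is trivial.

**Definition 3.2 (Following).** A state $u$ of $\mathcal T(m)$ *follows* a state $g$ of $\mathcal T(n)$ if $u\rightsquigarrow g\circ f$. A path $\rho$ of $\mathcal T(m)$ *follows* a path $\pi$ of $\mathcal T(n)$ if $\rho$ is a concatenation $B_1B_2\cdots$ of finite nonempty blocks such that every state in $B_i$ follows $\pi(i)$.

In particular $g\circ f$ follows $g$. Also, whenever $u$ follows $g$,

$$u_{\beta(v)}=g_{f(\beta(v))}=g_{\alpha(v)}\qquad\text{for all }v\in J. \tag{2}$$

**Lemma 3.3.** *Let $\varphi$ be a state formula and $\theta$ a path formula over $J$.*

1. *If $u$ follows $g$ and $u\models_\beta\varphi$, then $g\models_\alpha\varphi$.*
2. *If $\rho$ follows $\pi$ and $\rho\models_\beta\theta$, then $\pi\models_\alpha\theta$.*

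*Proof.* We use simultaneous induction on the formation of formulae. Literals are settled by (2). Conjunction and disjunction are immediate. So is a state formula read as a path formula, since $\rho(1)$ follows $\pi(1)$.

*Case $K_v\varphi$.* Let $g'\in G^n$ satisfy $g'_{\alpha(v)}=g_{\alpha(v)}$, and put $u'=g'\circ f$. By (1) we have $u'\in G^m$, and by (2) we have $u'_{\beta(v)}=g'_{\alpha(v)}=g_{\alpha(v)}=u_{\beta(v)}$. Hence $u'\models_\beta\varphi$. As $u'$ follows $g'$, induction gives $g'\models_\alpha\varphi$.

*Case $A\theta$.* Let $\pi$ be a path from $g$. Start with $u\rightsquigarrow\pi(1)\circ f$ and apply Lemma 3.1 to each transition of $\pi$. This gives an infinite path

$$
\rho:\quad
\underbrace{u\rightsquigarrow\pi(1)\circ f}_{B_1}\ \to\
\underbrace{u^2\rightsquigarrow\pi(2)\circ f}_{B_2}\ \to\
\underbrace{u^3\rightsquigarrow\pi(3)\circ f}_{B_3}\ \to\ \cdots
$$

Here $B_i$ lists the states of the $i$-th segment, and is a single state if that segment has no transitions. Every state in $B_i$ follows $\pi(i)$, as the rest of the segment shows. So $\rho$ follows $\pi$. Since $\rho$ starts at $u$, we have $\rho\models_\beta\theta$, and induction gives $\pi\models_\alpha\theta$.

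For the last two cases, note that any suffix of $\rho$ starting in $B_i$ follows $\pi[i]$. The induction hypothesis therefore says:

> $(*)$ If $\theta$ holds at some position of $\rho$ in $B_i$, then $\pi[i]\models_\alpha\theta$. The same is true of $\eta$.

*Case $U(\theta,\eta)$.* On $\rho$, the formula $\eta$ holds at a position in some block $B_i$, and $\theta$ holds at all earlier positions. Each $B_j$ with $j<i$ contains such a position. By $(*)$, we get $\pi[i]\models_\alpha\eta$, and $\pi[j]\models_\alpha\theta$ for all $j<i$.

*Case $R(\theta,\eta)$.* Let $i$ be such that $\pi[j]\not\models_\alpha\theta$ for all $j<i$. By $(*)$, the formula $\theta$ fails at every position of $\rho$ before $B_i$. Hence $\eta$ holds at the first position of $B_i$, and $(*)$ gives $\pi[i]\models_\alpha\eta$. ∎

The theorem of Kouvaros and Lomuscio is now immediate.

**Theorem 3.4.** *Let $\mathcal T$ be a template agent and $\psi=\bigwedge_J\varphi(J)$ a specification. For every $n\ge|J|$,*

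$$\mathcal T(n)\models\psi\quad\text{iff}\quad\mathcal T(|J|)\models\psi.$$

*Proof.* The state $\iota^m=\iota^n\circ f$ follows $\iota^n$. By Lemma 3.3, $\iota^m\models_\beta\varphi(J)$ implies $\iota^n\models_\alpha\varphi(J)$. The pairs $(n,\alpha)$ and $(m,\beta)$ were arbitrary, so $\varphi(J)$ has the same initial truth value in every instance under every assignment. Every instance with at least $|J|$ agents admits an assignment, so this common value is the truth value of $\psi$ in each of them. ∎

We also recover [8, Corollary 3.4].

**Corollary 3.5.** *Given a template agent $\mathcal T$ and a specification $\psi=\bigwedge_J\varphi(J)$, it is decidable whether $\mathcal T(n)\models\psi$ for all $n\ge|J|$.*

*Proof.* By Theorem 3.4 it is enough to check the finite system $\mathcal T(|J|)$. Evaluate the state subformulae from the inside out, using the CTL\* algorithm [5] for $A$ and inspection of $G^{|J|}$ for $K_v$. ∎

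## 4. EXAMPLE: ROBOTS AT A GATE

We illustrate the proof on robots that must pass a gate together. The local states are $0$ (initial), $1$ (waiting), $2$ (through) and $\times$ (broken). There are two asynchronous moves, $0\to1$ and $0\to\times$, and one synchronous move, $1\to2$. The proposition $w$ holds only at $1$, and $d$ holds only at $2$. Let $J=\{v\}$.

Take $n=1$, $m=3$ and $\beta(v)=2$, so that three robots copy a single one. The path $0,1,2,\dots$ is followed by

$$000\ \mid\ 010,\ 110,\ 111\ \mid\ 222\ \mid\ \cdots,$$

where bars separate the blocks. The order of the moves matters. If robot 1 moved before the named robot, we would reach $100$, which follows neither $0$ nor $1$.

Now exchange the roles, taking $n=3$, $m=1$ and $f(1)=\alpha(v)=2$. The same construction turns $000,100,110,111,222,\dots$ into

$$0\mid0\mid1\mid1\mid2\mid\cdots.$$

The example also shows that the theorem needs both restrictions on the temporal operators.

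- With "next", $\bigwedge_{\{v\}}AXX\neg d_v$ fails in $\mathcal T(1)$. It holds in $\mathcal T(2)$, where passing the gate takes at least three steps.
- With existential path quantifiers, $\bigwedge_{\{v\}}AG(\neg w_v\vee EF\,d_v)$ holds in $\mathcal T(1)$. It fails in $\mathcal T(2)$, where the reachable state $(1,\times)$ has only the silent transition.

## 5. EVALUATION

**One comparison instead of three.** Put $k=|J|$. The three comparisons proved separately in [8] are special cases of Lemma 3.3.

| Argument in [8] | Choice of $f$ |
|---|---|
| Symmetry reduction (Lemma 2.9) | a permutation of $[n]$ |
| Simulation by projection (Lemma 3.2, first half) | the inclusion $[k]\to[n]$ |
| Simulation by mimicking (Lemma 3.2, second half) | the map $[m]\to[k]$ that fixes $[k]$ and sends all other agents to $1$ |

Our proof never distinguishes these cases, because Lemma 3.1 does not depend on how many elements $f^{-1}(j)$ has.

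**No description of intermediate states.** The mimicking argument in [8] uses a relation that records a pending action and the agents that have yet to perform it. It then defines a translation of paths by three recursive clauses, and recovers the blocks by inspecting which agent owns each action. Here the relation is just $u\rightsquigarrow g\circ f$. Every state on the way to $g\circ f$ satisfies it automatically, so the displayed path in the case $A\theta$ supplies both the translation and the blocks.

**No imported preservation result.** The preservation theorem [8, Theorem 2.11] cites [13] for the temporal operators and leaves the epistemic induction to the reader. Lemma 3.3 includes all of this work.

The proof of Theorem 3.4 uses neither the finiteness of the template nor its determinism. It applies unchanged to any set $L$ with arbitrary relations $\xrightarrow{a}$, provided the global transitions are those of Definition 2.2.

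## 6. CONCLUSIONS AND RELATED WORK

We have given a self-contained proof that $|J|$ is a cutoff for PIIS against IACTL\*K$_{-X}$ specifications of the form $\bigwedge_J\varphi(J)$. All that it needs to know about transitions is Lemma 3.1: a step can be copied along an index map so that only the first copied step affects the named agents.

**Related Work.** The theorem is due to Kouvaros and Lomuscio [8], whose proof is the closest to ours. The idea that additional agents repeat a move just after an observed agent makes it is taken from that proof. The same authors later treated richer classes with an environment [9, 10]; we make no claim about those classes. We know of no earlier proof of Theorem 3.4 that avoids separate arguments for symmetry and for the two directions.

Such a division is customary for reactive systems. Cutoffs for guarded protocols [6, 2] are proved by symmetry [7], a monotonicity lemma that adds processes, and a bounding lemma that removes them. Letting one process imitate another is a standard device, often called the copycat property; see, for example, [2, 3]. Non-injective maps on process identities appear in the type reduction theory of Mazur and Lowe [12], where they rename events in refinement checks.

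The relation of Definition 3.2 is a form of stuttering simulation. Our treatment of $U$ and $R$ is the standard block argument [4, 13], with blocks needed on one side only. The contribution of this paper is the use of an arbitrary index map together with the relation $u\rightsquigarrow g\circ f$, which reduces the theorem to a single implication.

**Future Work.** Lemma 3.1 relies on the fact that one agent's asynchronous move never disables another's. This can fail when agents compete for a shared environment. It would be useful to know for which environments, and which maps $f$, a form of the lemma remains true.
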